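\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}

\title{Self-supervised learning: How many outputs must the secondary cue learn for fusion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-supervised learning (SSL), a robot trains a secondary sensor cue on the readings of a trusted primary cue, after which the two can be fused. If all variables are jointly Gaussian, one learned number retains everything the secondary sensor knows about the target. This article determines what is lost when that sensor is arbitrary, apart from being independent of the primary noise. The target and the primary noise are Gaussian, with ratio of standard deviations $\sigma$. The secondary cue has $k$ outputs, trained on unlimited data with a convex loss that is fixed in advance and has a unique optimum. For every such loss, a sensor is constructed on which learning returns a constant, although fusing its raw readings leaves only a fraction $O(k/\sigma)$ of the squared error. For $\sigma\ge1$, matching optimal fusion on every sensor, up to a fraction $\eta$ of the unfused error, is shown to take $\Theta(1+\sigma\log(1/\eta))$ outputs. Moreover, for fixed $\sigma$, the benefit that can stay completely hidden from the best loss is $\lambda^k$ up to polynomial factors, where $\lambda=(\sqrt{1+2\sigma^2}-1)/(\sqrt{1+2\sigma^2}+1)$. An analytical case study gives a lower bound in bits that holds for any learning method.
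\end{abstract}

\section{Introduction}

A robot that enters an unknown environment often carries sensors that it cannot yet interpret. In \emph{Self-Supervised Learning} (SSL), it learns to interpret such a secondary sensor by predicting the readings of a trusted primary one. A well-known example is the car Stanley, whose laser scanner taught its camera to recognize the road \cite{thrun}.

De Croon \cite{decroon} asked when the learned cue should be fused with the cue that taught it. In a jointly Gaussian model, he found the exact conditions under which a simple fusion rule improves on the primary cue, and he proposed to extend the analysis to more complex cases. In that model the learned cue is a nonzero multiple of the raw reading, so learning discards no information.

The same two steps, learning and then fusing, appear outside robotics. Ignatiadis and Wager \cite{iw} regress noisy measurements on side information and shrink towards the prediction. Chen \cite{chen} learns a conditional location and scale. Laine et al.\ \cite{laine} predict the mean and covariance of a pixel from its neighbors and fuse these with the noisy pixel. In each case, the secondary reading reaches the fusion step only through a few learned numbers.

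These numbers can miss a great deal. Suppose that the target $t$ is a centered Gaussian and that the secondary sensor measures $|t|$. Regression on the primary cue then returns zero for every reading. Yet the two raw cues nearly determine $t$ if the primary cue is precise, since it only has to supply the sign. Learning the square of the primary cue as a second output repairs this example. Is there a short list of outputs that repairs all examples? Could a better training loss help?

The \textbf{main contribution} of this article is a lower bound on learning followed by fusion, with a matching upper bound. Let $\sigma=\sigma_t/\sigma_g$ be the ratio of the standard deviations of the Gaussian target and the Gaussian primary noise. We consider unlimited training data and any convex loss with $k$ outputs and a unique optimum, chosen before the sensor is known.
\begin{enumerate}
\item Some sensor makes the learned cue constant, while its raw readings would remove all but a fraction $O(k/\sigma)$ of the error (Theorem \ref{thm:list}). This construction extends to non-Gaussian variables in any dimension.
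\item For $\sigma\ge1$ and $k$ above an absolute constant, the worst-case shortfall from optimal fusion, under the best loss, is a fraction $e^{-\Theta(k/\sigma)}$ of the unfused error (Theorem \ref{thm:number}).
\item For every $\sigma$, the benefit that can remain entirely hidden from the best loss decays in $k$ at an exponential rate that we determine exactly (Theorem \ref{thm:rate}).
\end{enumerate}
An additional contribution is an explicit sensor that defeats every learning method whose output has few bits (Section \ref{sec:case}).

The closest earlier results come from two areas. Lower bounds on the output dimension of convex losses are known for exact consistency \cite{ra,ffw}. We borrow their subgradient argument (Lemma \ref{lem:hidden}), but those bounds do not quantify the loss incurred with too few outputs. For Gaussian mixtures, Ma, Wu and Yang \cite{mwy} show that $\Theta(\sigma\log(1/\epsilon))$ components are needed to approximate the density within $\epsilon$, when the mixing law is $\sigma^2$-subgaussian, $\sigma$ is bounded below and $\epsilon$ is polynomially small in $\sigma$. Tuan and Hiep \cite{th} give a sharp exponential rate for recovering a mixture from ordinary moments. Those results concern density error and a prescribed representation. The bounds below concern fusion error, range over all convex training losses, and include the regime in which almost the entire benefit is lost.

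\section{Fusion with $k$ learned outputs}

\subsection{A model with an arbitrary secondary sensor}

We choose units in which $\sigma_g=1$. The target is $t\sim\mathcal N(0,\sigma^2)$ and the primary cue is $x_g=t+z$, with $z\sim\mathcal N(0,1)$. A \emph{sensor} is any random variable $x_f$ in a standard Borel space such that $(t,x_f)$ is independent of $z$. This is the graphical model of \cite{decroon}, without the Gaussian assumption on $x_f$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

A \emph{scheme with $k$ outputs} is a Borel loss $\ell(y,x)$ that is convex in $y$, where $y$ ranges over an open convex subset of $\R^k$. We require that $\ell(y,x_g)$ is integrable for every $y$ and that $\E\,\ell(y,x_g)$ has a unique minimizer $y_0$. The scheme may depend on $\sigma$, but not on the sensor. With unlimited data, the robot learns
\[
y_f=\arg\min_y\ \E[\ell(y,x_g)\mid x_f].
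\]
Examples are quantile regression, classification of $x_g$ into $k+1$ bins, and Gaussian maximum likelihood in natural parameters. Our upper bounds only use \emph{regression on $k$ labels} $T(x_g)\in\R^k$. Its loss is $\frac12|y|^2-y\cdot T(x)$, and it gives $y_f=\E[T(x_g)\mid x_f]$ for every sensor. The cue of \cite{decroon} corresponds to $T(x)=x$.

The least expected squared error when fusing $x_g$ with a variable $Y$ is
\[
\Err(Y)=\E\,\big|t-\E[t\mid x_g,Y]\big|^2 .
\]
Without fusion it is $\Err_0=\mathrm{var}(t\mid x_g)=\sigma^2/(1+\sigma^2)$. We call a sensor \emph{hidden} from a scheme if $y_f$ is almost surely constant, and we study
\begin{equation}\label{eq:def}
R_k=\inf_{\ell}\ \sup_{x_f}\ \frac{\Err(y_f)-\Err(x_f)}{\Err_0},
\qquad
H_k=\inf_{\ell}\ \sup_{x_f\text{ hidden}}\ \frac{\Err_0-\Err(x_f)}{\Err_0}.
\end{equation}
The infima are over schemes with $k$ outputs. The first supremum is over sensors for which the minimizer $y_f$ exists and is unique almost surely. Thus $R_k$ is the shortfall from optimal fusion, $H_k$ is the benefit that can go unnoticed, and $H_k\le R_k\le1$. Since $\Err(y_f)$ uses the best fusion rule for the actual sensor, our lower bounds apply to every rule.

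A scheme checks only $k$ linear conditions, as the next lemma shows. It is a version of the lemma on flats in \cite{ffw}.

\begin{lemma}\label{lem:hidden}
For every scheme with $k$ outputs there is a function $\psi$ with values in $\R^k$ such that $\psi(t)$ is integrable, $\E\psi(t)=0$, and every sensor with $\E[\psi(t)\mid x_f]=0$ is hidden.
\end{lemma}

\begin{proof}
For a finite convex integral on an open set, every subgradient is the integral of a measurable selection of subgradients \cite{it}. Hence there is an integrable $\zeta(x)\in\partial_y\ell(y_0,x)$ with $\E\zeta(x_g)=0$. Put $\psi(t)=\E[\zeta(x_g)\mid t]$ and
\[
D(y,x)=\ell(y,x)-\ell(y_0,x)-\zeta(x)\cdot(y-y_0)\ge0 .
\]
For $y\ne y_0$ we have $\E D(y,x_g)>0$, so $D(y,\cdot)$ is positive on a set of positive Lebesgue measure. If $\E[\psi(t)\mid x_f]=0$, then $\E[\zeta(x_g)\mid x_f]=0$. The conditional risk of $y$ then exceeds that of $y_0$ by $\E[D(y,x_g)\mid x_f]$. This is positive, because $x_g$ has a positive density given $x_f$.
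\end{proof}

\subsection{Proof that few outputs can miss almost the entire benefit}\label{sec:list}

Lemma \ref{lem:hidden} uses only that $z$ has a positive density. In this subsection we therefore allow $t$ to have any law $\gamma$ on $\R^d$ with density at most $B$, and $z$ to have any positive density with $\E|z|^{d+2}<\infty$. Constants $C_d$ depend only on $d$.

We will build a random, finitely supported probability measure $\nu$ with
\begin{equation}\label{eq:split}
\E\nu=\gamma,\qquad \int\psi\,d\nu=0 .
\end{equation}
Drawing $t$ from $\nu$ and setting $x_f=\nu$ then defines a hidden sensor. Its reading is a weighted list of candidates for $t$. The task is to keep the candidates far apart, whatever $\psi$ is.

\subsubsection{Thinning a list of candidates}

We start from a theorem on moment sets \cite{winkler}: for any $\gamma$-integrable function $\Psi$ with values in a Euclidean space, $\gamma$ is the mean of a random, finitely supported probability measure $\nu$ with $\int\Psi\,d\nu=\int\Psi\,d\gamma$ almost surely.

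Put $r_0=(\E|z|^2)^{1/2}$. Take finitely many disjoint cubes of side $r_0$ that carry all but $Br_0^d$ of the mass of $\gamma$. Let $\Psi$ consist of $\psi$ and the indicators of these cubes. The resulting $\nu$ satisfies Eq.~\ref{eq:split}. With $w=r_0$ it also satisfies
\begin{equation}\label{eq:mass}
\nu(S)\le\gamma(S^{w})+Br_0^d\quad\text{for all Borel sets }S,
\end{equation}
where $S^w$ is the closed $w$-neighborhood of $S$ in the maximum norm.

Given a grid of half-open cubes, call a cell \emph{crowded} if it contains at least two atoms of $\nu$. Suppose that $k+1$ cells are crowded, and pick atoms $a_i\ne b_i$ in the $i$-th one. The $k+1$ vectors $\psi(a_i)-\psi(b_i)$ are linearly dependent. So some nonzero combination $\mu$ of the measures $\delta_{a_i}-\delta_{b_i}$ has $\int\psi\,d\mu=0$. Let $\theta_\pm>0$ be maximal with $\nu\pm\theta_\pm\mu\ge0$, and replace $\nu$ by $\nu\pm\theta_\pm\mu$ with probability $\theta_\mp/(\theta_++\theta_-)$.

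This is the step used in balanced sampling \cite{dt}. It preserves the conditional mean of $\nu$, the integral of $\psi$, and the mass of each cell. It deletes an atom and creates none. We make all choices by fixed Borel rules and repeat the step until at most $k$ cells are crowded. We call this a \emph{pass}. Since a pass moves mass only within cells, Eq.~\ref{eq:mass} remains valid with $w$ increased by the side of a cell.

\subsubsection{Separating the candidates at all scales}

Let $r_j=2^jr_0$ and choose $J$ with $Br_J^d\ge1$. In stage $j=0,\dots,J$ we perform $d+1$ passes. Their grids have side $(d+1)r_j$ and are shifted by $i\,r_j(1,\dots,1)$ for $i=0,\dots,d$, as in \cite{chan}. Two points at distance at most $r_j$ share a cell in one of these grids, because each coordinate separates them in at most one grid.

Throughout stage $j$, Eq.~\ref{eq:mass} holds with
\[
w\le r_0+(d+1)^2(r_0+\dots+r_j)\le3(d+1)^2r_j .
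\]
Hence every cell of that stage has mass at most $C_dBr_j^d$.

After stage $J$, as long as there are $k+2$ distinct atoms $a_1,\dots,a_{k+1},b$, we apply the same step to the measures $\delta_{a_i}-\delta_b$. The final $\nu$ has at most $k+1$ atoms. The whole process is a bounded martingale that stops almost surely, so Eq.~\ref{eq:split} still holds.

Draw $t$ from the final $\nu$. Let $G$ be its distance to the nearest other atom, with $G=\infty$ if there is none. If $G\le r_j$, then $t$ and this neighbor share a cell in some pass of stage $j$. Supports only shrink, so that cell was still crowded at the end of the pass. For a given pass, let $\nu'$ be the measure at its end and $S$ the union of its crowded cells. The martingale property gives
\[
P(t\in S)=\E\,\nu'(S)\le k\,C_dBr_j^d .
\]
Summing over the $d+1$ passes and rounding $r$ up to the next $r_j$ gives
\begin{equation}\label{eq:gap}
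P(G\le r)\le C_d\,kB\max(r,r_0)^d\qquad\text{for all }r>0 .
\end{equation}
For $r>r_J$ this is trivial by the choice of $J$.

\subsubsection{Expected squared error when fusing the raw cues}

Estimate $t$ by the atom nearest to $x_g$. The error is at most $2|z|$, and it is zero if $G>2|z|$. Thus
\begin{equation}\label{eq:nearest}
\Err(x_f)\le4\,\E\big[|z|^2\,\mathbf 1\{G\le2|z|\}\big].
\end{equation}
The variables $G$ and $z$ are independent, and $r_0^d\,\E|z|^2\le\E|z|^{d+2}$. Inserting Eq.~\ref{eq:gap} proves the following.

\begin{theorem}\label{thm:list}
Let $t\in\R^d$ have density at most $B$, and let the primary noise $z$ have a positive density and a finite moment of order $d+2$. For every scheme with $k$ outputs there is a hidden sensor whose reading confines $t$ to at most $k+1$ points and for which
\[
\Err(x_f)\le C_d\,kB\,\E|z|^{d+2}.
\]
In the scalar Gaussian model with $\sigma\ge1$, this gives $H_k\ge1-C_1k/\sigma$ for an absolute constant $C_1$.
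\end{theorem}

For an isotropic Gaussian position in three dimensions, for instance, almost the entire benefit can be missed unless $k$ is at least of order $\sigma^3$.

\subsection{Proof of how many outputs are needed}

We return to the scalar Gaussian model and write $\kappa=k/\sigma$. In this subsection $c$ and $C$ denote positive absolute constants. Theorem \ref{thm:list} is informative for small $\kappa$. We first give a lower bound for the remaining range, and then a scheme that matches both bounds.

\subsubsection{Benefit of a hidden binary sensor}

Put $u=t/\sqrt{\Err_0}$ and $v=\sqrt{\Err_0}\,x_g$. Then $v\sim\mathcal N(0,\sigma^2)$ and $u=v+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $v$. The relative benefit of a sensor is
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{\Err_0-\Err(x_f)}{\Err_0}=\E\big[\E[\xi\mid v,x_f]^2\big].
\end{equation}
A function $s$ with $|s|\le1$ defines a sensor $x_f\in\{-1,1\}$ through $\E[x_f\mid u]=s(u)$. By Lemma \ref{lem:hidden}, this sensor is hidden if $s$ solves the $k$ linear equations
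\begin{equation}\label{eq:lin}
\E[\psi(t)s(u)]=0 .
\end{equation}
We have $\E[x_f\xi\mid v]=(s*\varphi)'(v)$, so the conditional Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:binary}
\Gamma\ge\E\big[(s*\varphi)'(v)^2\big].
\end{equation}

Take the points $b_j=(j-2k)\Delta$ for $1\le j\le4k$, and let $s=\sum_{i=1}^{2k}a_i\mathbf 1_{[b_{2i-1},b_{2i})}$. As is usual in the theory of widths \cite{pinkus}, choose a vertex of the polytope of all $a\in[-1,1]^{2k}$ that solve Eq.~\ref{eq:lin}. At least $k$ of its coordinates are $\pm1$. Therefore $(s*\varphi)'(v)=\sum_jc_j\varphi(v-b_j)$ with $\sum_jc_j^2\ge2k$.

With $\beta=1+1/(2\sigma^2)$, completing the square gives
\[
e^{-v^2/4\sigma^2}\varphi(v-b)=e^{-b^2/(4\sigma^2\beta)}\,\varphi\big(\sqrt\beta\,v-b/\sqrt\beta\big).
\]
For any spacing $\theta>0$ and real coefficients $q_j$, Plancherel's theorem, restricted to frequencies in $[-\pi/\theta,\pi/\theta]$, gives
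\[
\int\Big(\sum_jq_j\varphi(x-j\theta)\Big)^2dx\ \ge\ \frac{e^{-\pi^2/\theta^2}}{\theta}\sum_jq_j^2 .
\]
We apply this to Eq.~\ref{eq:binary} with $\theta=\Delta/\sqrt\beta$ and use $|b_j|\le2k\Delta$:
\[
\Gamma\ge\frac{2k}{\sigma\sqrt{2\pi}\,\Delta}\exp\Big(-\frac{\pi^2\beta}{\Delta^2}-\frac{2k^2\Delta^2}{\sigma^2\beta}\Big).
\]
The choice $\Delta^2=2\beta/\kappa$ makes the exponent $-(\pi^2/2+4)\kappa$ and the prefactor $\kappa^{3/2}/\sqrt{\pi\beta}$. Hence, for $\sigma\ge1$,
\begin{equation}\label{eq:lower}
H_k\ge\tfrac13\,\kappa^{3/2}e^{-9\kappa}.
\end{equation}

\subsubsection{Expected squared error when fusing with an approximate density}

Let $p(x)=\E[\varphi(x-t)\mid x_f]$ be the conditional density of $x_g$. Differentiating gives Tweedie's formula: the optimal estimate is $t^*=x_g+g(x_g)$, with $g=p'/p$. Every estimate $\hat t$ computed from $(x_g,y_f)$ satisfies
\[
\Err(y_f)-\Err(x_f)\le\E(\hat t-t^*)^2 .
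\]

\begin{lemma}\label{lem:plug}
Let $\hat p_0,\hat p_1$ be functions computed from $y_f$. Let $\hat g$ be $\hat p_1/\hat p_0$ clipped to $[-A,A]$, with $\hat g=0$ where $\hat p_0=0$, and put $\hat t=x_g+\hat g(x_g)$. For every interval $I$,
\[
\E\big[(\hat t-t^*)^2\mathbf 1_I(x_g)\big]\le2\,\E\big[(|z|-A)_+^2\mathbf 1_I(x_g)\big]+8A\,\E\int_I\big(|\hat p_1-p'|+A|\hat p_0-p|\big).
\]
\end{lemma}

\begin{proof}
Let $\epsilon$ be the last integrand and let $\bar g$ be $g$ clipped to $[-A,A]$. Since $\hat g$ minimizes $|\hat p_1-a\hat p_0|$ over $|a|\le A$, we have $p|g-\hat g|\le p|g-\bar g|+2\epsilon$. Also $|g-\hat g|=|g-\bar g|+|\bar g-\hat g|$. So $p|\bar g-\hat g|\le2\epsilon$, and $p(\bar g-\hat g)^2\le4A\epsilon$. As $g(x_g)=-\E[z\mid x_g,x_f]$, Jensen's inequality gives $(g-\bar g)^2\le\E[(|z|-A)_+^2\mid x_g,x_f]$. Now use $(g-\hat g)^2\le2(g-\bar g)^2+2(\bar g-\hat g)^2$.
\end{proof}

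\subsubsection{Expected squared error when learning a histogram}

The next scheme uses local polynomial approximation, in the spirit of local moment matching \cite{zhang,mwy}. Let $\sigma\ge1$ and $3\le n\le k$. Place thresholds $x_1<\dots<x_k$ symmetrically around zero, with spacing $\Delta=1/(5\sqrt n)$, and put $I=[x_1,x_k]$. Regression on the labels $\mathbf 1\{x_g\le x_j\}$ gives the values at the thresholds of
\[
F(x)=\E[\Phi(x-t)\mid x_f].
\]
For $x\in I$, take $n$ consecutive thresholds whose range contains $x$. Let $Q$ be the polynomial of degree less than $n$ that interpolates $F$ there, and set $\hat p_0(x)=Q'(x)$ and $\hat p_1(x)=Q''(x)$.

The error is $F(x)-Q(x)=\omega(x)\,F[\text{nodes},x]$, where $\omega$ is the monic polynomial vanishing at the $n$ nodes and the bracket is a divided difference. The $i$-th derivative of that divided difference is $i!$ times one of order $n+i$. By the Hermite--Genocchi formula, a divided difference of order $m$ is $1/m!$ times an average of $F^{(m)}$, with weights that depend only on its arguments. The density of $t$ is at most $1/\sigma$, so at every point
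\[
\E|F^{(m)}|\le\|\varphi^{(m-1)}\|_1/\sigma\le\sqrt{(m-1)!}/\sigma .
\]
The last step is the Cauchy--Schwarz inequality for Hermite polynomials. Each divided difference of order at least $n$ thus has expected absolute value at most $1/(\sigma\sqrt{n!})$.

Furthermore, $|\omega^{(i)}(x)|\le\Delta^{-i}(n\Delta)^n$ for $i\le2$, and $(n\Delta)^n/\sqrt{n!}\le(\sqrt e/5)^n\le e^{-n}$. Leibniz's rule now gives
\[
\E|\hat p_0(x)-p(x)|+\E|\hat p_1(x)-p'(x)|\le Cne^{-n}/\sigma\qquad(x\in I).
\]

When $x_g\in I$, we use the estimate of Lemma \ref{lem:plug} with $A=\sqrt n$. We have $P(x_g\in I\mid z)\le|I|/\sigma$ and $\E(|z|-A)_+^2\le e^{-n/2}$. So this event contributes at most $C|I|e^{-n/2}/\sigma$ to $\E(\hat t-t^*)^2$. When $x_g\notin I$, we use $\hat t=\E[t\mid x_g]$. This contributes at most $\Err_0P(x_g\notin I)$, since $\mathrm{var}(t^*\mid x_g)\le\Err_0$. Writing $a=|I|/(2\sqrt{1+\sigma^2})$ and using $\Err_0\ge1/2$, we obtain
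\begin{equation}\label{eq:upper}
R_k\le P(|z|>a)+C_2\,a\,e^{-n/2},\qquad \frac{\kappa}{30\sqrt n}\le a\le\frac{\kappa}{10\sqrt n},
\end{equation}
with an absolute constant $C_2$.

\subsubsection{When the learned cue is almost as good as the raw cue}

\begin{theorem}\label{thm:number}
In the scalar Gaussian model, there are absolute constants $c,C,k_0>0$ such that for all $\sigma\ge1$ and $k\ge k_0$,
\[
e^{-Ck/\sigma}\le H_k\le R_k\le e^{-ck/\sigma}.
\]
The lower bound holds for all $k\ge1$. Consequently, the least $k\ge1$ with $R_k\le\eta$ is $\Theta(1+\sigma\log(1/\eta))$, uniformly in $\sigma\ge1$ and $0<\eta<1$.
\end{theorem}

\begin{proof}
If $\kappa\le1/(2C_1)$, Theorem \ref{thm:list} gives $H_k\ge1-C_1\kappa\ge e^{-2C_1\kappa}$. Otherwise $\kappa$ is bounded away from zero, and Eq.~\ref{eq:lower} gives $H_k\ge e^{-C\kappa}$.

For the upper bound, first let $\kappa\ge3$ and take $n=\lfloor\kappa\rfloor\le k$ in Eq.~\ref{eq:upper}. This gives $R_k\le e^{-\kappa/1800}+C\kappa e^{-\kappa/2}$, which is at most $e^{-\kappa/2000}$ once $\kappa$ exceeds an absolute constant $\kappa_1$. Next fix an integer $k_0\ge\max(3,\kappa_1^2)$ with $C_2e^{-k_0/2}\le1/4$. For $\kappa\le\kappa_1$ take $n=k_0$. Then $a\le1$, so $P(|z|>a)\le1-a/2$, and
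\[
R_k\le1-a/4\le\exp\big(-\kappa/(120\sqrt{k_0})\big).\qedhere
\]
\end{proof}

Intuitively, the secondary cue has to produce its outputs before it knows where the primary reading will fall. There are about $\sigma_t/\sigma_g$ distinguishable places, and it must supply fine detail for each of them. A more precise primary cue therefore calls for more outputs.

\subsection{Proof of the exact rate at which the hidden benefit vanishes}

Now fix any $\sigma>0$, and let $c$ and $C$ depend on $\sigma$. We use three standard facts on the orthonormal Hermite functions $h_j$ \cite{thang,indritz}. First, $|h_j|\le1$. Second, $\sqrt2\,xh_j$ and $\sqrt2\,h_j'$ equal $\sqrt j\,h_{j-1}\pm\sqrt{j+1}\,h_{j+1}$. By Cauchy--Schwarz with weight $1+x^2$, these recurrences give $\|h_j\|_1\le C\sqrt{j+1}$ and $\|h_j'\|_1\le C(j+1)$. Third, Mehler's formula states that for $\tau>0$,
\begin{equation}\label{eq:mehler}
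\sum_{j\ge0}e^{-j\tau}h_j(a)h_j(b)=\frac{1}{\sqrt{\pi(1-e^{-2\tau})}}\exp\Big(-\frac{a^2+b^2}{2\tanh\tau}+\frac{ab}{\sinh\tau}\Big).
\end{equation}
With $U_j(u)=h_j(u\sqrt{\tanh\tau})$ and $V_j(v)=h_j(v\sqrt{\sinh\tau\cosh\tau})$, it becomes the familiar expansion of a Gaussian kernel,
\begin{equation}\label{eq:kernel}
e^{-\frac12v^2\sinh^2\tau}\,\varphi(v-u)=c_\tau\sum_{j\ge0}e^{-j\tau}V_j(v)U_j(u),\qquad c_\tau>0 .
\end{equation}
Until Section \ref{sec:all}, we take $\sinh^2\tau=1/(2\sigma^2)$, so that the weight on the left is $e^{-v^2/4\sigma^2}$. We write $\lambda=e^{-2\tau}$.

\subsubsection{What every scheme misses}

Choose $s=\sum_{j=0}^{k+1}a_jU_j$ that solves Eq.~\ref{eq:lin} and $\E s(u)=0$, normalized by $\sum_j|a_j|=1$. This is possible because there are $k+1$ homogeneous equations in $k+2$ unknowns. Then $|s|\le1$ and $\sum_ja_j^2\ge1/(k+2)$. By Eq.~\ref{eq:kernel} and orthogonality,
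\[
\E\big[(s*\varphi)(v)^2\big]=c\sum_ja_j^2\lambda^j\ge c\,\lambda^{k+1}/(k+2).
\]
Since $\E(s*\varphi)(v)=\E s(u)=0$, the Gaussian Poincar\'e inequality bounds the left side by $\sigma^2\E[(s*\varphi)'(v)^2]$. Eq.~\ref{eq:binary} then gives $H_k\ge c\lambda^k/k$.

\subsubsection{A scheme that attains this rate}

Let $p_u$ and $p_v$ be the densities of $u$ and $v$. Let $M$ be the conditional law of $u$ given $x_f$, divided by $p_u$. It is a random positive measure whose mean is Lebesgue measure. By Bayes' rule, the conditional density of $v$ given $x_f$ is $p_vL$, where $L=M*\varphi$. Moreover, $\E[\xi\mid v,x_f]=L'/L$.

Assume $k\ge1/\tau$ and put $\epsilon=\frac12\tanh(\tau)\tanh(1/(2k))$. We regress on the $k$ integrable labels
\[
e^{v^2/4\sigma^2}V_j(v)\quad(0\le j\le k-2)\qquad\text{and}\qquad e^{-\epsilon v^2}/p_v(v).
\]
The last label rules out rare readings for which $M$ is very large. Indeed, for a hidden sensor each conditional mean equals the unconditional one, so $\int e^{-\epsilon v^2}L\,dv=\int e^{-\epsilon v^2}dv$. With $\epsilon'=\epsilon/(1+2\epsilon)$, this says that almost surely
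\[
\int e^{-\epsilon'u^2}dM=\int e^{-\epsilon'u^2}du\le C\sqrt k .
\]
Eq.~\ref{eq:mehler}, with $a=b$ and $1/k$ in place of $\tau$, gives $|U_j(u)|\le k^{1/4}e^{j/(2k)}e^{-\epsilon u^2}$. Since $\epsilon'\le\epsilon$, the coefficients $m_j=\int U_j\,dM-\int U_j\,du$ satisfy $|m_j|\le Cke^{j/(2k)}$. The same bounds let us integrate Eq.~\ref{eq:kernel} term by term:
\[
W(v):=e^{-v^2/4\sigma^2}(L(v)-1)=c_\tau\sum_je^{-j\tau}m_jV_j(v).
\]
Constancy of the first $k-1$ outputs means that $\int WV_j=0$, and hence $m_j=0$, for $j\le k-2$. By the recurrences,
\begin{equation}\label{eq:L}
\int p_v\big((L-1)^2+L'^2\big)\le C\int\big((1+v^2)W^2+W'^2\big)\le C\sum_{j\ge k-1}(j+1)\lambda^jm_j^2\le Ck^3\lambda^k .
\end{equation}
Treating $L\ge1/2$ and $L<1/2$ separately shows that
\[
L\min\big((L'/L)^2,k^2\big)\le2L'^2+2k^2(L-1)^2 .
\]
By Jensen's inequality, truncating $(L'/L)^2$ at $k^2$ lowers the expectation in Eq.~\ref{eq:Gamma} by at most $\E(\xi^2-k^2)_+\le Ce^{-k^2/4}$. With Eq.~\ref{eq:L}, every hidden sensor therefore has $\Gamma\le Ck^5\lambda^k$. So $H_k\le Ck^5\lambda^k$. The finitely many $k<1/\tau$ are covered by enlarging $C$.

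\subsubsection{The rates for hidden and for arbitrary sensors}\label{sec:all}

For arbitrary sensors we use Eq.~\ref{eq:kernel} with $\sinh\tau=1/\sigma$, redefine $U_j$ and $V_j$ accordingly, and put $\lambda_1=e^{-\tau}$. The weight is now proportional to $p_v$, so the conditional density of $v$ is
\[
p_vL=c\sum_j\lambda_1^j\Big(\int U_j\,dM\Big)V_j .
\]
We have $\E\int|U_j|\,dM=\|U_j\|_1\le C\sqrt{j+1}$. This justifies termwise integration and differentiation almost surely.

Regression on $V_0(v),\dots,V_{k-1}(v)$ gives the first $k$ terms of the series. The remainder and its derivative have expected $L^1$ norm at most $C\sum_{j\ge k}(j+1)^{3/2}\lambda_1^j\le Ck^{3/2}\lambda_1^k$. Since $x_g$ is a fixed multiple of $v$, Lemma \ref{lem:plug} with $I=\R$ and $A=k$ gives $R_k\le Ck^4\lambda_1^k$. Solving for $\lambda$ and $\lambda_1$, we have proved the following.

\begin{theorem}\label{thm:rate}
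In the scalar Gaussian model, for every $\sigma>0$ there are $c,C>0$ such that for all $k\ge1$,
\[
c\,k^{-1}\lambda^k\le H_k\le Ck^5\lambda^k,\qquad \lambda=\frac{\sqrt{1+2\sigma^2}-1}{\sqrt{1+2\sigma^2}+1},
\]
and
\[
c\,k^{-1}\lambda^k\le R_k\le Ck^4\lambda_1^k,\qquad \lambda_1=\frac{\sqrt{1+\sigma^2}-1}{\sigma}.
\]
\end{theorem}

The exponential rate of $H_k$ is thus exact. The rate of $R_k$ is determined up to the factor $\log\lambda/\log\lambda_1$, which is below $2$ and tends to $\sqrt2$ as $\sigma\to\infty$. For the example $\sigma^2=6.25$ of \cite{decroon}, we get $\lambda\approx0.57$ and $\lambda_1\approx0.68$. For $\sigma=100$, we get $\lambda\approx0.986$ and $\lambda_1\approx0.990$.

\section{Case study: Height estimation with a multi-echo range finder}\label{sec:case}

So far the loss was convex and the unfavorable sensor depended on it. Here we fix one sensor and allow any learning method, including end-to-end training with ground truth. Some restriction on the output is then unavoidable, since a single real number can encode any reading. We therefore count bits.

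\subsection{Setup}

A flying robot measures its deviation $t$ from a nominal height with the primary cue. Its range finder returns $N$ echoes, one of which is genuine. We model this by $x_f=(X_1,\dots,X_N)$, with independent $X_i\sim\mathcal N(0,\sigma^2)$, and $t=X_K$ for an independent, uniformly distributed index $K$. The learned cue is any function $y_f=f(x_f)$ with at most $2^b$ values. If $f$ is fitted on independent training data, we condition on those data.

\subsection{Results}

The distance $G$ from $t$ to the nearest false echo satisfies $P(G\le r)\le2rN/(\sigma\sqrt{2\pi})$. Eq.~\ref{eq:nearest} and $\E|z|^3=2\sqrt{2/\pi}$ give $\Err(x_f)\le32N/(\pi\sigma)$.

For the learned cue, we use the standard information argument for the index problem of one-way communication (see \cite{knr} for the problem). Because the $X_i$ are independent,
\[
I(t;y_f\mid x_g)\le I(t;y_f)\le I(t,K;y_f)=\frac1N\sum_{i=1}^NI(X_i;y_f)\le\frac{b\log2}{N}.
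\]
The first inequality holds because $y_f$ and $x_g$ are independent given $t$. The differential entropy of $t$ given $x_g$ equals $\frac12\log(2\pi e\,\Err_0)$. Given $(x_g,y_f)$, it is at most $\frac12\log(2\pi e\,\Err(y_f))$. Subtracting gives the following.

\begin{theorem}
For the range finder with $N$ echoes and every learned cue with at most $2^b$ values,
\[
\Err(x_f)\le\frac{32N}{\pi\sigma}\qquad\text{and}\qquad\Err(y_f)\ge4^{-b/N}\,\Err_0 .
\]
\end{theorem}

For $\sigma\ge100$ and $N=\lfloor\sigma/100\rfloor$, fusing the raw echoes removes more than $89\%$ of the error. A learned cue needs at least $N/2$ bits to remove even half of it. This number grows linearly in $\sigma$, whereas writing down $t$ itself to that accuracy takes only $O(\log\sigma)$ bits.

\section{Conclusions}

We have determined how far SSL fusion can be taken when the secondary sensor is unknown and the learned cue is trained on unlimited data with a fixed convex loss. For a Gaussian target and primary noise with $\sigma_t\ge\sigma_g$, a worst-case shortfall $\eta$ requires on the order of $1+(\sigma_t/\sigma_g)\log(1/\eta)$ outputs. A learned histogram attains this order. With far fewer than $\sigma_t/\sigma_g$ outputs, a sensor that would remove almost all error can yield the same learned cue as a sensor that reports pure noise.

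These are worst-case statements, and they do not conflict with the good performance of one or two outputs on nearly Gaussian sensors. The absolute constants in Theorems \ref{thm:list} and \ref{thm:number} were not optimized. The exact exponential rate of $R_k$ remains open, as does the amount of training data needed to approach the upper bounds.

\end{document}
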